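\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}

\begin{document}

\title{Worst Case Unique Batch Decompositions and a Threshold at $e\Delta$ Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a typical redundancy graph is the hardest one to decompose. For unique batch decompositions with relaxation parameter $\eta$, we find the exact ensemble constant and show that it suffices for \emph{every} graph of large maximum degree $\Delta$. We then study proper decompositions, in which similar data points never share a batch. Our main result is that with $C\Delta$ batches, $C>e$, every graph has a proper decomposition giving each vertex asymptotically at least as many unique batches as a uniformly random assignment would. In triangle-free graphs, all multiplicity statistics of the random assignment can be reproduced, and for this the constant $e$ is sharp. Consequently, for $\eta\ge e^{-1/e}$ the worst case size of a proper unique batch decomposition is asymptotically $\Delta/|\log\eta|$, as in the ensemble. For $1/e<\eta<1/2$ it is strictly larger.

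\vspace{0.1in}\noindent\textbf{Key words:} Unique batch decomposition; Worst case bounds; Peaceful colouring; Shearer's measure.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C15, 05D40; Secondary: 05C80, 60C05.
\end{abstract}

\section{Introduction}\label{intro}
When a dataset is split into batches for training, one would like near copies of a data point to be spread over different batches. Ganesan formalised this through unique batch decompositions (UBDs), first for random datasets~\cite{gan1} and then for deterministic ones~\cite{gan2}. A UBD relaxes injective colouring~\cite{hahn} by asking that only a fraction $\eta$ of each large neighbourhood of the redundancy graph lie in unique batches. The estimates of~\cite{gan2} are ensemble bounds: for nearly all graphs with a given large average degree $d$, they place the minimum size between a constant multiple of $\eta d$ and roughly $d/|\log\eta|$. A given dataset, however, has just one redundancy graph. Near duplicates create cliques and large common neighbourhoods in it, which sparse random graphs lack. Also, a UBD may still put two similar data points in one batch. We call a decomposition \emph{proper} if this never happens.

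Proper colourings with many unique colours in each neighbourhood have been studied in graph theory. Kamyczura and Przyby{\l}o~\cite{kam} and Chuet, Dai, Ouyang and Pirot~\cite{chuet} obtain a number of unique colours that is a small fraction of the minimum degree. The closest work is that of Liu and Reed~\cite{liu} on peaceful colourings. They show that for large maximum degree $\Delta$, a palette of $5\Delta/\mu$ colours suffices to leave at most $\mu\Delta$ non-uniquely coloured neighbours at each vertex. For $\Delta+1$ colours and graphs of codegree at most $\sqrt{\Delta}/\log^8\Delta$, they identify $1/e$ as the optimal unique fraction, and they ask whether the codegree condition is needed. We are not aware of an earlier sharp constant without such a condition.

In this paper, we ask whether the ensemble is the worst case. For ordinary UBDs it is, for every $\eta$. For proper UBDs it is when $\eta\ge e^{-1/e}\approx0.692$, and it is not when $1/e<\eta<1/2$. In particular, for $\mu\le1-e^{-1/e}$ we replace the constant $5/\mu$ of~\cite{liu} by the optimal constant $1/|\log(1-\mu)|$. The underlying result is a sharp threshold, at $e\Delta$ batches, for a proper decomposition to imitate a uniformly random one. We do not treat the palette of size $\Delta+1$.

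The remaining sections are arranged as follows. Section~\ref{sec_ubd} determines the ensemble and worst case constants for UBDs. Section~\ref{sec_poi} establishes the threshold at $e\Delta$, and Section~\ref{sec_prop} deals with proper UBDs.

\section{Unique Batch Decompositions}\label{sec_ubd}
As in~\cite{gan2}, a dataset consists of $n$ words of a common length $L$, and two words are similar if they agree in at least $L\beta$ positions, where $0<\beta<1$. The \emph{redundancy graph} $\Gamma$ joins the indices of similar words. Every graph arises in this way. Indeed, for large $L$, use $\lceil L\beta\rceil-1$ positions where all words agree and one position per edge where only its endvertices agree, and let all words differ in the other positions. We therefore work directly with graphs.

We write $N(v)$ for the neighbourhood of $v$, $d(v)=|N(v)|$ and $N[v]=N(v)\cup\{v\}$. A set is \emph{stable} if it contains no edge. A \emph{decomposition} is a partition of the vertices into batches, possibly empty, and it is \emph{proper} if every batch is stable. For $j\ge1$, let $U_j(S)$ be the number of batches containing exactly $j$ vertices of $S$. Put $U_j(v):=U_j(N[v])$ and $U:=U_1$. Adding a vertex to $S$ changes $U_j(S)$ by at most one.

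\begin{definition}
A decomposition is an $(\eta,K)$-UBD if $U(v)\ge\eta d(v)$ whenever $d(v)\ge K$. We denote the minimum number of batches in an $(\eta,K)$-UBD by $\Lambda_{uni}(\eta,K)$, and in a proper $(\eta,K)$-UBD by $\Lambda_{prop}(\eta,K)$.
\end{definition}

Let $\PP_{n,m}$ be the uniform distribution on graphs with $n$ labelled vertices and $m$ edges, and set
\[
c(\eta):=\begin{cases} e\eta, & 0<\eta\le1/e,\\ 1/|\log\eta|, & 1/e\le\eta<1.\end{cases}
\]

\begin{theorem}\label{thm_uni}
Let $0<\eta<1$.\\
$(a)$ Let $C>c(\eta)$ and $K\ge\frac1{1-\eta}$. For all large $\Delta$, every graph of maximum degree at most $\Delta$ satisfies $\Lambda_{uni}(\eta,K)\le C\Delta$.\\
$(b)$ Suppose $d:=2m/n$ satisfies $d/\log n\to\infty$ and $d=o(n)$. For fixed $K$, both $\Lambda_{uni}(\eta,K)$ and $\Lambda_{prop}(\eta,K)$ equal $(c(\eta)+o(1))d$ with $\PP_{n,m}$-probability $1-o(1)$.
\end{theorem}
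In $(b)$ all degrees are $(1+o(1))d$ with high probability, so a typical graph is asymptotically the worst case for $\Lambda_{uni}$. The constant $1/|\log\eta|$ of~\cite{gan2} is optimal exactly when $\eta\ge1/e$. The obstruction at $\eta=1/e$ already appears in~\cite[Theorem 1.3]{liu}.

We use two forms of the local lemma.
\begin{lemma}\label{lem_lll}
With positive probability, no event of a finite family occurs, provided one of the following holds.\\
$(i)$ Each event has probability at most $p$ and is mutually independent of all but at most $r$ others, where $ep(r+1)\le1$.\\
$(ii)$ Each event $A$ is determined by $s(A)$ variables from an independent family and has a weight $w(A)\le1/2$. For some $\sigma>0$, the events involving any one variable have total weight at most $\sigma$, and $\PP(A)\le w(A)e^{-2\sigma s(A)}$ for all $A$.
\end{lemma}
Part $(i)$ is Corollary 5.1.2 of~\cite{alon}. Part $(ii)$ follows from Lemma 5.1.1 there, since $1-w\ge e^{-2w}$ for $0\le w\le1/2$.

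We also use bounded difference inequalities~\cite[Section 3]{mcd}. If $Y$ is a function of $r$ independent variables, each of which affects $Y$ by at most $b$, then
\begin{equation}\label{bdd}
\PP(|Y-\EE Y|\ge t)\le2\exp\left(-\frac{2t^2}{rb^2}\right).
\end{equation}
If the variables are Bernoulli with parameter $p$, then also
\begin{equation}\label{bern}
\PP(|Y-\EE Y|\ge t)\le2\exp\left(-\frac{t^2}{2rpb^2+2bt/3}\right).
\end{equation}
Finally, we need the standard total variation bound
\begin{equation}\label{lecam}
d_{TV}(\mathrm{Bin}(r,p),\mathrm{Poi}(\mu))\le rp^2+|rp-\mu|.
\end{equation}

\emph{Proof of Theorem~\ref{thm_uni}}: The inverse of $c$ is the increasing function $g$ given by $g(C)=C/e$ for $C\le1$ and $g(C)=e^{-1/C}$ for $C\ge1$. For the two upper bounds we fix $c(\eta)<C_0<C$ and put $\theta:=\min(1,C_0)$, so that $\theta e^{-\theta/C_0}=g(C_0)>\eta$.

\emph{\underline{Part $(a)$}}: Take $q=\lfloor C_0\Delta\rfloor$ main batches and $\lfloor(C-C_0)\Delta\rfloor$ spare batches. Independently, each vertex joins a uniform main batch with probability $\theta$, and a uniform spare batch otherwise. For $d(v)\ge K$, let $A_v$ be the event that $U(v)<\eta d(v)$ and put $s=d(v)+1$. Counting only main batches,
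\[
\EE U(v)\ge s\theta(1-\theta/q)^{\Delta}=(g(C_0)+o(1))s.
\]
So~(\ref{bdd}) gives $\PP(A_v)\le2e^{-\kappa s}$ for a constant $\kappa>0$. We use this when $s\ge\log^2\Delta$.

Suppose $s<\log^2\Delta$. On $A_v$ we have $s-U(v)>1+(1-\eta)d(v)\ge2$. Hence, in a fixed ordering of $N[v]$, at least two vertices join the batch of an earlier vertex. Every batch is chosen with probability $O(1/\Delta)$, so $\PP(A_v)=O(s^4/\Delta^2)$.

In both cases $\PP(A_v)\le\Delta^{-3/2}e^{-4s/\sqrt\Delta}$, and Lemma~\ref{lem_lll}$(ii)$ applies with $w(A_v)=\Delta^{-3/2}$ and $\sigma=2/\sqrt\Delta$.

\emph{\underline{Part $(b)$, lower bound}}: Let $G$ be the binomial random graph with edge probability $p=m/\binom n2$. Its most likely number of edges is $m$, so $\PP_{n,m}(E)\le n^2\PP(G\in E)$ for every event $E$.

Fix $0<C<c(\eta)$ and a decomposition into $q=\lfloor Cd\rfloor$ batches. Let $\phi(x)=xe^{-x}$ for $x\le1$ and $\phi(x)=1/e$ for $x\ge1$. This is a nondecreasing concave majorant of $xe^{-x}$. If the batches have sizes $n_1,\ldots,n_q$ after deleting $v$, then in $G$
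\[
\EE U(N(v))=\sum_in_ip(1-p)^{n_i-1}\le e^pq\,\phi(np/q)=(g(C)+o(1))d.
\]
One edge affects $Y:=\sum_vU(N(v))$ by at most $2$. By~(\ref{bern}), the probability that $Y\ge\frac12(g(C)+\eta)nd$ is $e^{-\Omega(nd)}$. There are only $q^n=e^{o(nd)}$ decompositions, so with high $\PP_{n,m}$-probability this happens for none of them. With high probability all degrees exceed $K$, and then a UBD has $Y\ge\eta nd-n$. Thus $\Lambda_{uni}(\eta,K)>q$.

\emph{\underline{Part $(b)$, upper bound}}: Fix $M$ with $(1-1/M)^2g(C_0)>\eta$, and split the vertices into $M$ blocks of nearly equal size. Put
\[
b=\left\lceil\frac{\theta}{C_0p}\right\rceil,\qquad k=\left\lfloor\frac{\theta(1-1/M)n}{Mb}\right\rfloor.
\]
In each block, greedily select $k$ disjoint stable sets of size $b$, looking only at edges inside the block. By {\L}uczak's theorem~\cite{luc} and monotonicity, the chromatic number of $\Gamma$ is $O(d/\log d)$ with high probability. In that case any $n/M^2-1$ vertices contain a stable set of size $b$, so the selection succeeds. The unselected vertices can be split into $o(d)$ further stable sets. This gives a proper decomposition with at most $(C_0+o(1))d$ batches.

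In $G$, condition on the edges inside blocks and suppose the selection succeeds. The number of selected sets outside the block of $v$ that contain exactly one neighbour of $v$ is binomial, with mean
\[
(M-1)k\cdot bp(1-p)^{b-1}=\left((1-1/M)^2g(C_0)+o(1)\right)d.
\]
By Chernoff's bound for this number and for $d(v)$, the probability that the selection succeeds and some $v$ has $U(v)<\eta d(v)$ is at most $ne^{-\Omega(d)}=o(n^{-2})$. Transferring to $\PP_{n,m}$ completes the proof.\qed

\section{Proper Decompositions with Poisson Statistics}\label{sec_poi}
Suppose each vertex of a graph of maximum degree at most $\Delta$ independently joins one of $C\Delta$ batches, chosen uniformly. Then $\EE U_j(v)=\omega_j(x_v)d(v)+O(1)$, where
\[
x_v:=\frac{d(v)}{C\Delta}\qquad\text{and}\qquad\omega_j(x):=\frac{e^{-x}x^{j-1}}{j!}.
\]
Such a decomposition is far from proper, since a vertex of degree $\Delta$ shares its batch with a neighbour with probability about $1-e^{-1/C}$. Our main result determines when a proper decomposition can have the same statistics.

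\begin{theorem}\label{thm_poi}
$(a)$ Let $C>e$ and $\epsilon>0$. There is a constant $B$ such that for all large $\Delta$, every graph of maximum degree at most $\Delta$ has a proper decomposition into at most $C\Delta$ batches with
\begin{equation}\label{one_side}
U(v)\ge(e^{-x_v}-\epsilon)d(v)-B\quad\text{for every }v,
\end{equation}
and with
\begin{equation}\label{two_side}
|U_j(v)-\omega_j(x_v)d(v)|\le\epsilon\Delta
\end{equation}
for every $j\ge1$ and every $v$ that lies in no triangle.\\
$(b)$ Let $0<C<e$. There is an $\epsilon>0$ such that for all large $\Delta$, some triangle-free graph of maximum degree at most $\Delta$ has no proper decomposition into at most $C\Delta$ batches satisfying~(\ref{two_side}) for $j=1$ and all $v$.
\end{theorem}
The graph is arbitrary in~(\ref{one_side}). Some restriction on triangles is needed in~(\ref{two_side}), as a clique shows.

We draw batches from a measure that Shearer~\cite{shearer} constructed to determine the limits of the local lemma; see also~\cite{scott}. Parts $(i)$ and $(ii)$ below come from his construction. Part $(iii)$ is the additional fact we need: whatever edges a small set contains, it is hit exactly once with at least the Poisson probability.

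\begin{lemma}\label{lem_sh}
Let $H$ have maximum degree at most $D$, where $D\ge1$ is an integer, and let $0<\pi\le\frac1{e(D+1)}$. There is a random stable set $I$ of $H$ with the following properties.\\
$(i)$ $\PP(T\subseteq I)=\pi^{|T|}$ for every stable set $T$.\\
$(ii)$ If $A$ and $A'$ are disjoint and no edge joins them, then $I\cap A$ and $I\cap A'$ are independent.\\
$(iii)$ Every set $S$ of $s\le D+1$ vertices satisfies $\PP(|I\cap S|=1)\ge\pi se^{-\pi s}$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_sh}}: Let $\Xi(A)$ be the sum of $(-\pi)^{|T|}$ over stable sets $T\subseteq A$, and put $d_A(v)=|N(v)\cap A|$. We claim that $\Xi(A)>0$ and that
\begin{equation}\label{ratio}
\frac{\Xi(A)}{\Xi(A\setminus\{v\})}\ge1-\pi e^{d_A(v)/D}\ge\frac D{D+1}\qquad\text{for }v\in A.
\end{equation}
Indeed, $\Xi(A)=\Xi(A\setminus\{v\})-\pi\,\Xi(A\setminus N[v])$. Induction on $|A|$ gives $\Xi(A\setminus N[v])\le(1+1/D)^{d_A(v)}\Xi(A\setminus\{v\})$, and the claim follows.

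For stable $T$, write $N[T]=\bigcup_{v\in T}N[v]$ and define
\[
\PP(I=T):=\pi^{|T|}\,\Xi(V(H)\setminus N[T])=\sum_{T'\supseteq T\text{ stable}}(-1)^{|T'\setminus T|}\pi^{|T'|}.
\]
These numbers are positive. M\"obius inversion gives $(i)$, and the case $T=\emptyset$ shows that they sum to one. The probabilities $\PP(T\subseteq I)$ determine the law of $I$ and factorise over $A$ and $A'$, which gives $(ii)$.

For $(iii)$, inclusion--exclusion gives $\PP(I\cap S=\{v\})=\pi\,\Xi(S\setminus N[v])$ for $v\in S$. Since $-\log(1-y)\le(1+1/D)y$ for $0\le y\le\frac1{D+1}$, repeated use of~(\ref{ratio}) yields
\[
-\log\Xi(S\setminus N[v])\le(1+1/D)\,\pi\sum_{u\in S\setminus N[v]}e^{d_S(u)/D}.
\]
We average this over $v\in S$. A vertex $u$ occurs in $s-1-d_S(u)$ of the sums, and $s-1\le D$ implies
\[
s-1-d_S(u)\le(s-1)\left(1-\frac{d_S(u)}D\right)\le(s-1)e^{-d_S(u)/D}.
\]
The average is therefore at most $(1+1/D)\pi(s-1)\le\pi s$. Jensen's inequality now gives $(iii)$.\qed

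Independent copies of $I$ cover some vertices several times and miss others. We correct this with a nibble~\cite{rodl}, creating a small proportion of the batches in each round. Colour classes are also created successively in~\cite{kam,chuet}, from binomial random sets. The next lemma describes one round. Throughout, $\ell:=\log^2\Delta$.

\begin{lemma}\label{lem_round}
Fix $C>e$ and $0<\delta\le1/20$, and let $\Delta$ be large. Let $\Gamma$ have maximum degree at most $\Delta$, let $\delta^2\Delta\le D\le\Delta$, and let $W$ be a vertex set with $|N(v)\cap W|\le D$ for all vertices $v$ of $\Gamma$. There are $\lfloor\delta CD\rfloor$ disjoint stable subsets of $W$ such that the following holds for every $v$. Put $s=|N(v)\cap W|$ and $x=\frac s{CD}$. Let $Z$ be the number of neighbours of $v$ covered by these sets, and let $Y_j$ be the number of sets containing exactly $j$ neighbours of $v$.\\
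$(i)$ If $s\ge\ell$, then $|Z-\delta s|\le4\delta^2s$ and $Y_1\ge(e^{-x}-6\delta)Z$.\\
$(ii)$ If $s\ge\ell$ and $N(v)$ is stable, then $|Y_j-\omega_j(x)Z|\le6\delta Z$ for all $j\ge1$.\\
$(iii)$ If $s<\ell$, then $Y_1\ge Z-8$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_round}}: Put $\pi=\frac1{CD}$ and $k=\lfloor\delta CD\rfloor$. Since $C>e$, Lemma~\ref{lem_sh} applies to $\Gamma[W]$ with degree bound $\lfloor D\rfloor$. Take independent copies $I_1,\ldots,I_k$ of its random set, and use the sets $I_i\setminus\bigcup_{h<i}I_h$.

Fix $v$ and write
\[
S=N(v)\cap W,\quad S_i=S\setminus\bigcup_{h<i}I_h,\quad N_i=|I_i\cap S|,\quad z_i=|I_i\cap S_i|.
\]
Then $Z=\sum_iz_i$ and $Y_j=\sum_i\mathbf 1(z_i=j)$. Also $x=\pi s\le1/e$, and Lemma~\ref{lem_sh}$(i)$ gives
\begin{equation}\label{tail}
\PP(N_i\ge t)\le x^t/t!\qquad\text{for integers }t\ge1.
\end{equation}

\emph{\underline{Case I}} ($s\ge\ell$): By~(\ref{tail}), $\EE N_i^2e^{N_i}\le ex\sum_{t\ge1}t^2/t!\le16x$. Let $(\xi_i)$ be the sequence $(z_i)$ or one of the sequences $(\mathbf 1(z_i=j))$. Let $m_i$ be the conditional mean of $\xi_i$ given $I_1,\ldots,I_{i-1}$. Since $0\le\xi_i\le N_i$ and $e^y\le1+y+y^2e^{|y|}/2$, we have for $|\lambda|\le1$ that
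\[
\EE\left(e^{\lambda\xi_i}\mid I_1,\ldots,I_{i-1}\right)\le\exp(\lambda m_i+8\lambda^2x).
\]
Using $kx\le\delta s$ and $\lambda=\pm\delta/16$, Markov's inequality gives
\[
\PP\left(\Big|\sum_i(\xi_i-m_i)\Big|>\delta^2s\right)\le2e^{-\delta^3s/32}.
\]
Let $A_v$ be the event that this deviation occurs for one of the sequences. At most $\Delta+1$ of them are not identically zero, so $\PP(A_v)\le\Delta^{-4}$.

Suppose $A_v$ does not occur, and put $\Sigma=\sum_i\pi|S_i|\le\delta s$. Then $|Z-\Sigma|\le\delta^2s$, so $Z\le2\delta s$ and $|S_i|\ge(1-2\delta)s$ for all $i$. As $k\pi=\delta-o(1)$, we get $|Z-\delta s|\le4\delta^2s$, and in particular $Z\ge\delta s/2$. Since $I_i$ is independent of $S_i$, Lemma~\ref{lem_sh}$(iii)$ shows that $\mathbf 1(z_i=1)$ has conditional mean at least $\pi|S_i|e^{-x}$. Hence
\[
Y_1\ge e^{-x}\Sigma-\delta^2s\ge e^{-x}Z-2\delta^2s\ge(e^{-x}-4\delta)Z,
\]
which proves $(i)$.

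If $N(v)$ is stable, then $z_i$ is conditionally $\mathrm{Bin}(|S_i|,\pi)$. The conditional mean of $\mathbf 1(z_i=j)$ is then $\frac{\pi|S_i|}j\,\PP(\mathrm{Bin}(|S_i|-1,\pi)=j-1)$. By~(\ref{lecam}), this last binomial law is within $2\delta x+2\pi\le\delta$ of $\mathrm{Poi}(x)$. Therefore
\[
|Y_j-\omega_j(x)Z|\le\delta^2s+\delta\Sigma+|\Sigma-Z|\le3\delta^2s\le6\delta Z,
\]
which proves $(ii)$.

\emph{\underline{Case II}} ($s<\ell$): Let $R=\sum_i(N_i-1)_+$, so that $Z-Y_1\le2R$. Let $A_v$ be the event that $R\ge5$. For $y=1/(2\pi\ell^2)\ge1$, the estimate~(\ref{tail}) gives
\[
\EE y^{(N_i-1)_+}\le1+\sum_{t\ge2}y^{t-1}(\pi\ell)^t\le1+\pi.
\]
Thus $\EE y^R\le e$ and $\PP(A_v)\le ey^{-5}\le\Delta^{-4}$. Outside $A_v$ we have $(iii)$.

In both cases $A_v$ is determined by the sets $I_i\cap N(v)$. By Lemma~\ref{lem_sh}$(ii)$, it is mutually independent of the events $A_u$ with $u$ at distance at least $4$ from $v$. This excludes at most $2\Delta^3$ events, so Lemma~\ref{lem_lll}$(i)$ gives an outcome in which no $A_v$ occurs.\qed

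\emph{Proof of Theorem~\ref{thm_poi}$(a)$}: It suffices to prove the statement with $(C+\epsilon)\Delta$ batches in place of $C\Delta$. Indeed, each $\omega_j$ is $1$-Lipschitz, so we may then apply that version with a slightly smaller $C>e$ and a smaller $\epsilon$.

Fix a small $\delta>0$, put $\alpha=1-\delta+4\delta^2$, and let $J$ be the least integer with $\alpha^J\le\delta^2$. Then $J=O(\delta^{-1}\log\delta^{-1})$. For $r=0,\ldots,J-1$, apply Lemma~\ref{lem_round} with $D=\alpha^r\Delta$ to the set $W_r$ of vertices not yet assigned, and make the resulting sets new batches. This is allowed, because $s_r:=|N(v)\cap W_r|$ satisfies $s_{r+1}\le\max(\alpha s_r,\ell)\le\alpha^{r+1}\Delta$. These rounds use at most $\delta C\Delta/(1-\alpha)=C\Delta/(1-4\delta)$ batches.

If $s_r\ge\ell$, then $(\alpha-8\delta^2)^rd(v)\le s_r\le\alpha^rd(v)$. So the parameter $x$ of round $r$ satisfies
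\begin{equation}\label{drift}
x_v-10\delta^2J\le x\le x_v.
\end{equation}

Every vertex has at most $\delta^2\Delta$ neighbours in $W_J$. Assign the vertices of $W_J$ independently and uniformly to $q=\lceil\delta\Delta\rceil$ new batches, and put $\gamma=5/|\log\delta|$. We consider two kinds of bad event. The first is that a given edge inside $W_J$ lies in one batch. It has probability $1/q$, and we give it weight $2/q$. The second is that, for a given $v$ with $s=|N(v)\cap W_J|$, at least $\gamma s+3$ of these $s$ vertices join the batch of an earlier one. Since $s/q\le\delta$, its probability is at most
\[
2^s(s/q)^{\gamma s+3}\le2^ss^3e^{-5s}q^{-3}\le e^{-s}\Delta^{-2},
\]
and we give it weight $\Delta^{-2}$. The total weight at any variable is at most $2\delta+1/\Delta\le1/8$, and Lemma~\ref{lem_lll}$(ii)$ applies with $\sigma=1/8$. We obtain a proper decomposition in which the last $q$ batches contribute at least $(1-2\gamma)s-6$ to $U(N(v))$.

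Different stages use different batches, so their contributions add. Lemma~\ref{lem_round} and~(\ref{drift}) give
\[
U(N(v))\ge(e^{-x_v}-6\delta-2\gamma)d(v)-8J-6.
\]
All but at most $\ell+\delta^2\Delta$ neighbours of $v$ are assigned in rounds with $s_r\ge\ell$. So if $N(v)$ is stable, then also
\[
|U_j(N(v))-\omega_j(x_v)d(v)|\le(6\delta+10\delta^2J+\delta^2)\Delta+\ell.
\]
Both $\gamma$ and $\delta^2J$ tend to zero with $\delta$. Taking $\delta$ small and $B=8J+7$ completes the proof.\qed

For the lower bounds, we attach vertices with random neighbourhoods that record how the batches meet a given graph. Random neighbourhoods serve a similar purpose in~\cite[Lemma 4.1]{liu}. Put $D_0:=\Delta-\lceil\Delta^{3/4}\rceil$. For a function $f$ from a vertex set to $[0,1]$, let $|f|=\sum_uf(u)$, and let $S_f$ contain each $u$ independently with probability $f(u)$.

\begin{lemma}\label{lem_test}
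Fix $C>0$ and let $\Delta$ be large. Let $\Gamma_0$ have $O(\Delta\log\Delta)$ vertices and maximum degree at most $D_0$. Consider at most $\Delta^{1/5}$ functions $f:V(\Gamma_0)\to[0,1]$, each with $|f|\le D_0$. For each $f$ we can add new vertices ``of type $f$'', with neighbourhoods inside the support of $f$, so that the following hold.\\
$(i)$ The maximum degree is at most $\Delta$, and vertices of type $f$ have degree within $\Delta^{2/3}$ of $|f|$.\\
$(ii)$ For every decomposition into at most $C\Delta$ batches and every $f$, the average of $U(v)$ over the vertices of type $f$ is within $\Delta^{4/5}$ of $\EE U(S_f)$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_test}}: For each $f$, add $\lceil\sqrt\Delta\rceil$ vertices whose neighbourhoods are independent copies of $S_f$. Fewer than $\Delta^{3/4}$ vertices are added in all, so $(i)$ holds with high probability by~(\ref{bdd}).

Fix $f$ and a decomposition of $V(\Gamma_0)$. The sum of $U(N(v))$ over the vertices of type $f$ depends on $O(\Delta^{3/2}\log\Delta)$ independent variables, each of which affects it by at most one. By~(\ref{bdd}), it deviates from its mean by more than $\Delta^{13/10}/2$ with probability $\exp(-\Omega(\Delta^{11/10}/\log\Delta))$. There are $\exp(O(\Delta\log^2\Delta))$ choices of $f$ and the decomposition, so the union bound gives $(ii)$.\qed

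We now show that Poisson counts of unique batches force a random batch to follow Shearer's measure, which ceases to exist on trees when $C<e$. Holroyd and Liggett~\cite{hol} use the same non-existence to bound the number of colours in $1$-dependent colourings. Here we have no independence assumption, and must recover the measure from the counts.

\medskip
\emph{Proof of Theorem~\ref{thm_poi}$(b)$}: Since $C<e$, we can fix $k\ge2$ so large that, with $\lambda=\frac1{Ck}$,
\[
p:=1-e^{-\lambda}>p_k:=\frac{(k-1)^{k-1}}{k^k}=\max_{0\le y\le1}(1-y)y^{k-1}.
\]
By~\cite{shearer}, some finite tree $F$ of maximum degree at most $k$ has no random stable set $I$ with
\begin{equation}\label{no_sh}
\PP(A\subseteq I)=p^{|A|}\quad\text{for all stable }A.
\end{equation}
We recall the reason. Under~(\ref{no_sh}), inclusion--exclusion shows that the probability $z_r$ of missing a complete $(k-1)$-ary subtree of height $r$ satisfies $z_r=z_{r-1}^{k-1}-pz_{r-2}^{(k-1)^2}$, with $z_{-1}=z_{-2}=1$. While the earlier terms are positive, $y_r=z_r/z_{r-1}^{k-1}$ satisfies $y_r=1-py_{r-1}^{1-k}\le y_{r-1}-(p-p_k)$. So there is a first $r$ with $z_r\le0$. Then $z_r$ or $z_{r+1}$ is negative, and we may take $F$ to be the complete $(k-1)$-ary tree of height $r+1$.

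Let $h=|V(F)|$. Form $\Gamma_0$ by replacing each vertex of $F$ with a stable cluster of size $\lfloor D_0/k\rfloor$, and each edge with a complete bipartite graph. For each nonempty stable set $A$ of $F$, consider the vectors $t\in(0,1/h]^A$ whose coordinates are multiples of $1/\lfloor\log\Delta\rfloor$. Each such $t$ defines a function $f$ equal to $t_i$ on cluster $i\in A$ and to zero elsewhere. Apply Lemma~\ref{lem_test} to all these functions. The resulting graph is triangle-free, because $\Gamma_0$ is bipartite and all supports are stable.

Suppose the assertion fails. Then along a sequence $\Delta\to\infty$, these graphs have proper decompositions into $q=\lfloor C\Delta\rfloor$ batches with $U(v)=e^{-x_v}d(v)+o(\Delta)$ uniformly in $v$. Choose a batch uniformly at random, and let $X_i$ be its number of vertices in cluster $i$. Write $X_A=(X_i)_{i\in A}$. Then $\EE U(S_f)=q\,\EE\psi_t(X_A)$, where
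\[
\psi_t(a):=\Big(\sum_{i\in A}\frac{a_it_i}{1-t_i}\Big)\prod_{i\in A}(1-t_i)^{a_i}.
\]

Pass to a subsequence along which $X$ converges in distribution in the compact space $\{0,1,\ldots,\infty\}^{V(F)}$, and now let $X$ denote the limit. Its support is almost surely stable. If we set $\psi_t(a)=0$ when some $a_i$ is infinite, then $\psi$ is jointly continuous in $a$ and $t\in(0,1)^A$. A vertex of type $f$ has $x_v=\lambda|t|+o(1)$, where $|t|=\sum_it_i$. Lemma~\ref{lem_test} therefore gives
\begin{equation}\label{exact}
\EE\psi_t(X_A)=\lambda|t|e^{-\lambda|t|}\qquad\text{for all }t\in(0,1/h)^A.
\end{equation}

Define
\[
\Phi(t):=\sum_{a\in\{0,1,2,\ldots\}^A}\PP(X_A=a)\prod_{i\in A}(1-t_i)^{a_i}.
\]
Termwise differentiation gives $-y\frac{d}{dy}\Phi(yt)=\EE\psi_{yt}(X_A)$ for $0<y\le1$. By~(\ref{exact}), the difference $\Phi(yt)-e^{-\lambda y|t|}$ does not depend on $y$. Letting $y\to0$, we find
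\[
\Phi(t)=e^{-\lambda|t|}-\PP(X_i=\infty\text{ for some }i\in A)\qquad\text{on }(0,1/h)^A.
\]
Both sides are power series in the variables $1-t_i$, convergent on $(0,2)^A$. They agree on an open set, so their coefficients agree. Hence $\PP(X_A=a)=\prod_{i\in A}e^{-\lambda}\lambda^{a_i}/a_i!$ for every finite $a\ne0$. Summing over those $a$ with all coordinates positive shows that $I=\{i:0<X_i<\infty\}$ satisfies~(\ref{no_sh}). This contradicts the choice of $F$.\qed

\section{Proper Unique Batch Decompositions}\label{sec_prop}
By Theorem~\ref{thm_uni}$(b)$, requiring a UBD to be proper costs asymptotically nothing in the ensemble. We now consider the worst case. For $\eta<1/e$ there is an obvious cost, since $c(\eta)<1$ while a clique needs $\Delta+1$ batches. For larger $\eta$ we have the following.

\begin{theorem}\label{thm_prop}
$(a)$ Let $e^{-1/e}\le\eta<1$ and $C>1/|\log\eta|$. There is a constant $K$ such that for all large $\Delta$, every graph of maximum degree at most $\Delta$ satisfies $\Lambda_{prop}(\eta,K)\le C\Delta$.\\
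$(b)$ Let $1/e<\eta<1/2$. There is a constant $C>1/|\log\eta|$ such that for all large $\Delta$, some graph of maximum degree at most $\Delta$ satisfies $\Lambda_{prop}(\eta,K)>C\Delta$ for every $K\le\Delta/2$.
\end{theorem}
The constant in $(a)$ is optimal by Theorem~\ref{thm_uni}$(b)$.

In the language of~\cite{liu}, a proper colouring is $\mu\Delta$-peaceful if $d(v)-U(N(v))\le\mu\Delta$ for all $v$. For fixed $0<\mu\le1-e^{-1/e}$, the least number of colours that guarantees such a colouring for all graphs of maximum degree at most $\Delta$ is thus
\[
\left(\frac1{|\log(1-\mu)|}+o(1)\right)\Delta.
\]
For the upper bound, apply $(a)$ with $\eta$ slightly above $1-\mu$. For the lower bound, apply Theorem~\ref{thm_uni}$(b)$ with $\eta$ slightly below $1-\mu$, $n=\Delta^2$ and $d$ slightly below $\Delta$.

\medskip
\emph{Proof of Theorem~\ref{thm_prop}}: In $(a)$ we have $C>e$ and $e^{-x_v}\ge e^{-1/C}>\eta$. The claim follows from~(\ref{one_side}) with $\epsilon=(e^{-1/C}-\eta)/2$ and $K=B/\epsilon$.

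For $(b)$, put $\rho=|\log\eta|$, so that $\log2<\rho<1$. Let $\Gamma_0$ consist of $M=\lfloor\log\Delta\rfloor$ disjoint copies of the complete bipartite graph $K_{D_0,D_0}$. For each of the $2M$ sides $A$ and each $t\in\{0,1/M,\ldots,1\}$, let $f$ equal $t$ on $A$ and $\frac{1-t}{2M}$ elsewhere. Apply Lemma~\ref{lem_test} to these functions, with the constant $2$. All new vertices have degree $(1-o(1))\Delta$.

Suppose the assertion fails. Then along a sequence $\Delta\to\infty$, these graphs have proper $(\eta,\Delta/2)$-UBDs with $q=(1/\rho+o(1))\Delta$ batches, after adding empty batches if necessary. Let $X_i$ be the number of vertices of batch $i$ in a uniformly random side $A$, and put
\[
\lambda_i=\EE X_i,\qquad h_i(t)=e^{\lambda_it}\,\EE(1-t)^{X_i}.
\]
Then $\sum_i\lambda_i=D_0$. A stable set misses at least one side of each copy, so
\begin{equation}\label{half}
h_i(1)=e^{\lambda_i}\PP(X_i=0)\ge e^{\lambda_i}/2.
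\end{equation}

Given $A$, the number of vertices of batch $i$ in $S_f\setminus A$ is $\mathrm{Bin}(2M\lambda_i-X_i,\frac{1-t}{2M})$. By~(\ref{lecam}), replacing it with an independent $\mathrm{Poi}((1-t)\lambda_i)$ variable changes probabilities by at most $\lambda_i/M$ on average over $A$. Up to this error, batch $i$ meets $S_f$ exactly once with probability
\[
u_i(t):=\PP\big(\mathrm{Bin}(X_i,t)+\mathrm{Poi}((1-t)\lambda_i)=1\big)=e^{-\lambda_i}\big(\lambda_ih_i(t)-th_i'(t)\big).
\]
A coupling gives $|u_i(t)-u_i(t')|\le2\lambda_i|t-t'|$. So Lemma~\ref{lem_test}$(ii)$ and the UBD condition yield
\begin{equation}\label{all_t}
\frac1q\sum_iu_i(t)\ge\rho e^{-\rho}-o(1)\qquad\text{uniformly for }0\le t\le1.
\end{equation}

We first take $t=0$, where $u_i(0)=\lambda_ie^{-\lambda_i}$. The average of the $\lambda_i$ is $\rho+o(1)$. Since $\rho<1$, the tangent to $xe^{-x}$ at $\rho$ lies above this function on $[0,\infty)$, and the gap is bounded away from zero outside any neighbourhood of $\rho$. Hence~(\ref{all_t}) forces $\lambda_i=\rho+o(1)$, uniformly, for all but $o(q)$ batches.

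Let $H$ be the average of $h_i$ over the non-exceptional batches. For these batches $h_i$ and $h_i'$ are uniformly bounded on $[0,1]$, and for the others $u_i\le1$. So~(\ref{all_t}) becomes $\rho H(t)-tH'(t)\ge\rho-o(1)$, that is,
\[
\frac d{dt}\left(\frac{H(t)-1}{t^\rho}\right)\le\frac{o(1)}{t^{\rho+1}}.
\]
Integrate from a fixed $\tau\in(0,1)$ to $1$ and let $\Delta\to\infty$. Using~(\ref{half}) and $H(\tau)\le e^{\rho\tau}+o(1)$, we obtain
\[
\frac{e^\rho}2-1\le\frac{e^{\rho\tau}-1}{\tau^\rho}.
\]
The right side tends to zero with $\tau$, because $\rho<1$. This contradicts $\rho>\log2$.\qed

\emph{\underline{Future Work}}: We have not decided whether the ensemble is the worst case for proper UBDs when $1/2\le\eta<e^{-1/e}$. Theorem~\ref{thm_poi}$(b)$ does not settle this, since a UBD may have \emph{more} unique batches than a random assignment. It does show that a positive answer cannot come from decompositions with Poisson statistics.

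\end{document}
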